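\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{Admissible minimax estimation of the entropy of\\ normal populations with ordered means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two normal means are known to be ordered, the best affine equivariant estimator of the entropy can be improved. The available improvements, however, are either non-smooth or ignore the order. We give a generalized Bayes estimator in closed form that is minimax and is admissible among all translation invariant estimators. This holds for every sample size under squared error loss, linex loss with a positive parameter, and quadratic loss for any positive power of the standard deviation. We also prove that the uniform prior on the ordered means gives a minimax estimator under every convex loss, and a confidence interval of the usual length with higher coverage. Two negative results accompany these theorems. No prior of the Brewster--Zidek form works for all bowl shaped losses and sample sizes. Moreover, if the means lie in a convex cone, the uniform prior improves the squared error risk for all sample sizes if and only if the cone is a half-space.
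\end{abstract}

\section{Introduction}

The Shannon entropy $-E\ln p(X)$ measures the uncertainty in a random variable with density $p$. For normal populations with a common standard deviation $\sigma$, it is an affine function of $\ln\sigma$. Its estimation therefore belongs with that of a normal variance; see \cite{MSD,Kou}.

For unrestricted means the theory is classical. Stein \cite{St} showed that the best affine equivariant estimator (BAEE) of the variance is inadmissible. Brewster and Zidek \cite{BZ} found a generalized Bayes estimator that dominates it, and Proskin \cite{Pr} proved that their estimator is admissible. Kubokawa \cite{K94} unified the domination results through an integral expression of the risk difference (IERD). Further Bayes improvements are given in \cite{Mar}.

For ordered means this programme has remained incomplete. Gupta and Singh \cite{GS} studied the restricted maximum likelihood estimator. Tripathy, Kumar and Pal \cite{TKP} obtained a class of minimax estimators of $\sigma$ and an admissibility result within that class. The closest work, and our starting point, is that of Mondal and Patra \cite{MP}, who gave two kinds of improved estimators of the entropy. Their Stein-type estimator uses the order, but it is discontinuous and hence not generalized Bayes. Their smooth estimators do not use the order, and their own truncation theorem shows that these are inadmissible under it. To our knowledge, no explicit admissible minimax estimator of the entropy or the variance has been found under an order restriction on the means. The main purpose of this paper is to construct one.

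We also examine the uniform prior. For estimating a lower bounded location parameter, it improves on the usual estimator when the scale is known \cite{Ka,Fa}, and under conditions on the loss when the scale is unknown \cite{K04,JMS}. Hartigan \cite{Ha} proved the same for a normal mean in any convex set, with known variance. We determine for which cones the analogous statement holds when the scale is the parameter of interest.

Take independent samples of size $n\ge2$ from $N(\mu_1,\sigma^2)$ and $N(\mu_2,\sigma^2)$, where $\mu_1\le\mu_2$. The joint entropy is $1+\ln(2\pi)+2\tau$ with $\tau=\ln\sigma$, so we estimate $\tau$. Let $X_1,X_2$ be the sample means and $S^2$ the pooled sum of squares. With $m=2(n-1)$,
\begin{equation}\label{model}
X=\sqrt{n/2}\,(X_2-X_1)\sim N(\theta\sigma,\sigma^2),\qquad S/\sigma\sim\chi_m,\qquad\theta\ge0,
\end{equation}
and $X$ and $S$ are independent. An estimator is \emph{translation invariant} if it is unchanged when one constant is added to all the observations. Such an estimator depends only on differences of observations, for which $(X,S)$ is sufficient. Our proofs use only (\ref{model}) with $m\ge1$. They therefore cover unequal sample sizes, and any normal linear model with one linear inequality on the coefficients.

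The loss is $L(\delta-\tau)$, where $L(0)=0$ and $L$ is of one of the following types.
\begin{enumerate}
\item[(C1)] $L$ is convex, $L(t)>0$ for $t\ne0$, and $EL(\ln\chi_m+c)<\infty$ for all $c$.
\item[(C2)] $L=L_{a,b}$, where $L_{a,b}'(t)=e^{bt}(e^{at}-1)/a$, $a\ge0$ and $\nu:=m+b>0$.
\end{enumerate}
Formulas at $a=0$ are always read as limits.

\begin{example}
Up to constant factors, $L_{0,0}$ is squared error loss and $L_{a,0}$ is the linex loss $e^{at}-at-1$. In particular $L_{2,0}$ is Stein's loss for $\sigma^2$. Further, $L_{a,a}$ is the quadratic loss $(\hat\sigma^a/\sigma^a-1)^2$, and $L_{a,-a}$ is the linex loss with parameter $-a$.
\end{example}

Put $W=X/S$. The risk $R(\theta,\delta_\psi)$ of $\delta_\psi=\ln S+\psi(W)$ does not depend on $\sigma$, so we take $\sigma=1$ in risk calculations. For a function $h(s)$ write
\[
\la h\ra_c=E[L'(\ln S+c)h(S)].
\]
If $h>0$, then $c\mapsto\la h\ra_c$ has a single zero, where it changes sign from negative to positive. This zero minimizes $E[L(\ln S+c)h(S)]$. Under (C1) this follows from convexity. Under (C2) it follows from
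\begin{equation}\label{red}
\la h\ra_c=e^{bc}\,E(S^b)\,E[L_{a,0}'(\ln\chi_\nu+c)\,h(\chi_\nu)].
\end{equation}
Let $d_0$ and $d_1$ be the zeros for $h(s)=1$ and $h(s)=s$, so that $d_1<d_0$. The BAEE is $\delta_0=\ln S+d_0$. It has constant risk $R_0$ and remains minimax under the restriction \cite{MS,MP}.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The zero for $h(s)=s\varphi(ws)$ is
\[
\psi_0(w)=d_1+\tfrac12\ln(1+w^2),
\]
the best choice given $W=w$ when $\theta=0$. Theorem 2.2 of \cite{MP} improves $\delta_\psi$ by replacing $\psi$ with $\min(\psi,\psi_0)$ for $w>0$ and with $\max(\psi,\psi_0)$ for $w<0$.

The paper is organized as follows. Section \ref{s2} decomposes a risk difference over level sets and treats the uniform prior. Section \ref{s3} contains the main results, Theorems \ref{minimax} and \ref{adm}. Section \ref{s4} concerns several populations and Section \ref{s5} interval estimation. Technical proofs are in the appendix.

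\section{Improved estimation of $\tau$}\label{s2}

The usual IERD argument needs $\psi$ to be monotone on each side of the origin. The Bayes estimators considered here are not. We therefore integrate over the values of $\psi$ instead of over its argument.

\begin{lemma}\label{level}
We have $R_0-R(\theta,\delta_\psi)=\int_{-\infty}^\infty\Gamma_\theta(c)\,dc$, where
\[
\Gamma_\theta(c)=\begin{cases}
\phantom{-}E_\theta[L'(\ln S+c)\,1\{\psi(W)<c\}],&c<d_0,\\
-E_\theta[L'(\ln S+c)\,1\{\psi(W)>c\}],&c>d_0.
\end{cases}
\]
\end{lemma}
\pf The loss difference is $\int_{\psi(W)}^{d_0}L'(\ln S+c)\,dc$. Since $L$ is bowl shaped, the positive contributions to this integral total at most $L(\ln S+d_0)$, which is integrable. Fubini's theorem therefore applies. \eop

For an interval $I\subset(0,\infty)$ and a function $g(x)$ on $(0,\infty)$, define
\[
[g]_I=2E_0[L'(\ln S+c)\,g(X)\,1\{W\in I\}]=\Big\la 2\int_{sI}\varphi(x)g(x)\,dx\Big\ra_c .
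\]
The level $c$ is suppressed in this notation. Inserting the likelihood ratio gives
\begin{equation}\label{lr}
E_\theta[L'(\ln S+c)\,1\{\pm W\in I\}]=\tfrac12e^{-\theta^2/2}\,[e^{\pm\theta x}]_I .
\end{equation}
The next lemma is the familiar sign change argument; compare Lemma 2.1 of \cite{K94}.

\begin{lemma}\label{sign}
Let $h>0$ and let $g/h$ be increasing. Then
\begin{enumerate}
\item[(i)] $\la g\ra_c\ge(g/h)(e^{-c})\,\la h\ra_c$;
\item[(ii)] $[g]_I\ge\lambda[h]_I$, where $\lambda=\int_{e^{-c}I}\varphi g\big/\int_{e^{-c}I}\varphi h$.
\end{enumerate}
The inequalities are reversed if $g/h$ is decreasing. They are strict if $g/h$ is strictly monotone and, in (ii), $I\ne(0,\infty)$.
\end{lemma}
\pf For (i), the product of $L'(\ln s+c)$ and $(g/h)(s)-(g/h)(e^{-c})$ is nonnegative. For (ii), the ratio $\int_{sI}\varphi g/\int_{sI}\varphi h$ is an average of $g/h$ over an interval whose endpoints increase with $s$. It is therefore increasing in $s$, and (i) applies. \eop

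Write $\mu=\theta\sigma$ and consider the prior $d\mu\,d\sigma/\sigma$ on $\mu\ge0$. The posterior law of $S/\sigma$ is the $\chi_m$ law weighted by $h(s)=\Phi(ws)$. The generalized Bayes estimator is thus $\delta_U=\ln S+\psi_U(W)$, where $\psi_U(w)$ is the zero of $c\mapsto\la\Phi(ws)\ra_c$.

\begin{theorem}\label{unif}
Under every loss of type (C1) or (C2), $R(0,\delta_U)=R_0$ and $R(\theta,\delta_U)<R_0$ for all $\theta>0$.
\end{theorem}
\pf Fix $c$ and consider the continuous function $F(w)=\la\Phi(ws)\ra_c$. It has the sign of $c-\psi_U(w)$.

Let $c<d_0$. Lemma \ref{sign}(i) gives $F<0$ on $(-\infty,0]$, and $F(\infty)=\la1\ra_c<0$. Hence $\{\psi_U<c\}$ is a union of disjoint bounded intervals $I\subset(0,\infty)$, and $F$ vanishes at their endpoints. Thus $[1]_I=0$, and Lemma \ref{sign}(ii) gives $[e^{\theta x}]_I>0$ for $\theta>0$.

Let $c>d_0$. Now $F>0$ on $[0,\infty)$ and $F(-\infty)=0$. Hence $\{\psi_U>c\}$ is a union of disjoint intervals $-I$ with $I\subset(0,\infty)$ and $[1]_I=0$. For these, $[e^{-\theta x}]_I\le0$.

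By (\ref{lr}), $\Gamma_0=0$ and $\Gamma_\theta\ge0$. Finally, $\psi_U(w)<d_0$ for $w>0$ by Lemma \ref{sign}(i). So for $\theta>0$ we have $\Gamma_\theta(c)>0$ on an interval of levels. \eop

\begin{example}
Let $T_j$ be the Student distribution function with $j$ degrees of freedom. Under $L_{a,b}$, formula (\ref{red}) gives
\[
\delta_U=\delta_0-\frac1a\ln\frac{T_{\nu+a}(\sqrt{\nu+a}\,W)}{T_\nu(\sqrt\nu\,W)}.
\]
\end{example}

\begin{remark}
The estimator $\delta_U$ is minimax but inadmissible. Indeed $\psi_U(0)=d_0>\psi_0(0)$, so truncation at $\psi_0$ improves it for small positive $W$.
\end{remark}

\section{Admissible smooth improved estimator}\label{s3}

Let $M(x)=\{1-\Phi(x)\}/\varphi(x)$ be Mills' ratio and let $\beta=M(0)=\sqrt{\pi/2}$. For one unrestricted mean, the prior of Brewster and Zidek can be written as $M(|\theta|)\,d\theta\,d\sigma/\sigma$. We restrict it to the ordered means:
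\begin{equation}\label{prior}
M(\theta)\,d\theta\,\frac{d\sigma}{\sigma},\qquad\theta\ge0 .
\end{equation}
Integration by parts gives $\int_0^\infty\varphi(x-\theta)M(\theta)\,d\theta=K(x)/x$, where
\begin{equation}\label{K}
K(x)=\Phi(x)-\tfrac12e^{-x^2/2}=\int_0^x\varphi(t)(1+\beta t)\,dt .
\end{equation}
Thus $K(x)$ has the sign of $x$, with $K(-\infty)=0$ and $K(\infty)=1$. The posterior law of $S/\sigma$ is the $\chi_m$ law weighted by $K(ws)/w$. The generalized Bayes estimator is
\[
\delta_*=\ln S+\psi_*(W),\qquad\text{where }\la K(ws)\ra_{\psi_*(w)}=0 .
\]
The function $\psi_*$ is continuous, with $\psi_*(0)=d_1$.

\begin{example}
Put $K_j(w)=EK(w\chi_j)=T_j(\sqrt j\,w)-\frac12(1+w^2)^{-j/2}$. Under $L_{a,b}$,
\begin{equation}\label{closed}
\delta_*=\delta_0-\frac1a\ln\frac{K_{\nu+a}(W)}{K_\nu(W)} .
\end{equation}
Under squared error loss this is $\delta_0-\frac{\partial}{\partial m}\ln|K_m(W)|$. Under Stein's loss the estimator of $\sigma^2$ is $S^2K_m(W)/\{mK_{m+2}(W)\}$.
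\end{example}

\begin{lemma}\label{shape}
Under (C1) or (C2), the following hold for $w>0$.
\begin{enumerate}
\item[(i)] $\psi_*(w)<d_0$ and $\psi_*(w)\le\psi_0(w)\le\psi_*(-w)$.
\item[(ii)] $\psi_*(-w)$ increases strictly from $d_1$ to $\infty$.
\item[(iii)] $\psi_*(2w)\le\psi_*(-w)$.
\end{enumerate}
\end{lemma}
\pf See the appendix. \medskip

For $c>d_1$ define $w_c>0$ by $\psi_*(-w_c)=c$, and put $w_c=0$ for $c\le d_1$. For $c<d_0$ let $\mathcal I_c$ be the set of components of $\{w>0:\psi_*(w)<c\}$. They are bounded, because $\la K(ws)\ra_c\to\la1\ra_c<0$ as $w\to\infty$. By (\ref{lr}),
\begin{equation}\label{gam}
2e^{\theta^2/2}\Gamma_\theta(c)=\begin{cases}
\sum_{I\in\mathcal I_c}[e^{\theta x}]_I+[e^{-\theta x}]_{(0,w_c)},&c<d_0,\\[2pt]
-[e^{-\theta x}]_{(w_c,\infty)},&c>d_0.
\end{cases}
\end{equation}
The function $w\mapsto\la K(ws)\ra_c$ vanishes at $-\infty$, at $-w_c$, at $0$ and at the endpoints of each $I\in\mathcal I_c$. Hence (\ref{K}) gives
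\begin{equation}\label{con}
[1+\beta x]_I=0\quad(I\in\mathcal I_c),\qquad[1-\beta x]_{(0,w_c)}=[1-\beta x]_{(w_c,\infty)}=0 .
\end{equation}

\subsection{Minimaxity}

Write $\zeta=\theta/\beta$. When $\zeta\ge1$, no level makes a negative contribution.

\begin{lemma}\label{large}
Under (C1) or (C2), $R(\theta,\delta_*)<R_0$ for all $\theta\ge\beta$.
\end{lemma}
\pf Let $c>d_0$. Apply Lemma \ref{sign}(ii) on $(w_c,\infty)$ with $g=\beta x-1$ and $h=1$. The constant $\lambda$ is positive because $K<0$ on $(-\infty,0)$. So (\ref{con}) gives $[1]_{(w_c,\infty)}<0$. A second application, with $g=e^{-\theta x}$, gives $\Gamma_\theta(c)>0$.

Let $c<d_0$. The ratio $e^{\theta x}/(1+\beta x)$ is increasing, so $[e^{\theta x}]_I\ge0$ for all $I\in\mathcal I_c$. This settles the case $w_c=0$.

Suppose that $w_c>0$. By Lemma \ref{shape}(iii), $\mathcal I_c$ contains an interval $(0,w')$ with $r:=w_c/w'\le1/2$. We pair this interval with the last term for $c<d_0$ in (\ref{gam}). Set
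\[
q(t)=e^{-\zeta t}-(2-\zeta)_+(1-t),\qquad\Psi(t)=e^{\zeta t}+re^{(1-r^2)t^2/\pi}q(rt).
\]
By (\ref{con}) and a change of scale,
\[
[e^{\theta x}]_{(0,w')}+[e^{-\theta x}]_{(0,w_c)}=[e^{\theta x}]_{(0,w')}+[q(\beta x)]_{(0,w_c)}=[\Psi(\beta x)]_{(0,w')}.
\]
By Lemma \ref{sign}(ii) and (\ref{con}), it suffices to show that $\Psi(t)/(1+t)$ is increasing on $t\ge0$.

Let $\bar\zeta=\max(2,\zeta)$. Then $q'+\bar\zeta q=(2-\zeta)_+(e^{-\zeta t}-1+2t)\ge0$ and $q(0)\ge0$, so $q\ge0$. Consequently
\[
(1+t)\Psi'(t)-\Psi(t)\ge e^{\zeta t}(\zeta-1+\zeta t)-re^{(1-r^2)t^2/\pi}q(rt)B(t),
\]
where $B(t)=1+(1+t)\{\bar\zeta/2-3t/(2\pi)\}$. For $t\ge\pi\zeta$ we have $B(t)<0$, and the right side is positive. For $t\le\pi\zeta$ we have $e^{t^2/\pi}\le e^{\zeta t}$, so it is enough that
\[
\tfrac12q(rt)B(t)_+\le\zeta-1+\zeta t .
\]
If $\zeta\ge2$, this follows from $q\le1$ and $B\le1+(1+t)\zeta/2$. If $1\le\zeta\le2$, it follows from $q(rt)\le\zeta-1+t/2$ and $B\le\min(2+t,3)$. \eop

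For small $\theta$ some levels below $d_0$ do contribute negatively. We bound their total and show that the levels above $d_0$ outweigh it. By (\ref{red}), the function $\Gamma_\theta(c)$ for $L_{a,b}$ is a positive constant times $e^{bc}$ times the same function in the \emph{reduced problem}, in which $S\sim\chi_\nu$ and $L=(\nu+a)L_{a,0}$. The two problems have the same $d_0$ and $\psi_*$. In the rest of this subsection all brackets and expectations refer to the reduced problem. Put
\[
\ep=\frac a\nu,\qquad y=\nu(d_0-c),\qquad u=\frac\nu2\ln(1+w^2),\qquad z(y)=\frac{1+\ep}{\ep}(1-e^{-\ep y}).
\]
Then $z'=1+\ep(1-z)$, and $z(\kappa)=1$ for $\kappa=\ep^{-1}\ln(1+\ep)\le1$. Also $\la1\ra_c=-z(y)$, and rescaling $S$ gives
\begin{equation}\label{ex}
\la e^{-w^2s^2/2}\ra_c=-e^{-u}z(y+u),\qquad[\beta x]_{(w_1,w_2)}=e^{-u}z(y+u)\Big|_{w=w_1}^{w=w_2}.
\end{equation}

\begin{lemma}\label{top}
Let $w>0$, $c=\psi_*(-w)$ and $\rho=\beta E_0(X\mid W>w)$. Then
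\[
1\le\rho\le\sqrt2+u\qquad\text{and}\qquad\frac1{2\rho}\le z(y+u)\le1 .
\]
\end{lemma}

\begin{lemma}\label{int}
Let $p(y)=\min\{z(y),\,e^{y-\kappa}-z(y)\}$ for $0<y<\kappa$, and $p(y)=0$ for $y\ge\kappa$. Then $\int_0^\infty p(y)\,dy\le\frac9{16}-e^{-3/4}$ for every $\ep\ge0$.
\end{lemma}
Both lemmas are proved in the appendix.

\begin{theorem}\label{minimax}
Let $m\ge1$, $a\ge0$ and $b\ge-m/80$. Under the loss $L_{a,b}$,
\[
R(\theta,\delta_*)<R_0\qquad\text{for every }\theta\ge0 .
\]
In particular, $\delta_*$ is minimax.
\end{theorem}
\pf By Lemma \ref{large} we may assume that $0\le\zeta<1$.

\emph{Step I: levels $c<d_0$.} The function $(1-\beta x)e^{\theta x}$ is decreasing. Apply Lemma \ref{sign}(ii) on $(0,w_c)$ with $g=1-\beta x$ and $h=e^{-\theta x}$. Again $\lambda>0$, so (\ref{con}) gives $[e^{-\theta x}]_{(0,w_c)}\ge0$. Next, $(e^{\theta x}-1-\theta x)/(1+\beta x)$ is increasing. Hence, for $I\in\mathcal I_c$,
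\[
[e^{\theta x}]_I\ge[1+\theta x]_I=-(1-\zeta)[\beta x]_I .
\]

We bound $\sum_I[\beta x]_I$ in two ways. First,
\[
\frac{d}{du}\,e^{-u}z(y+u)=(1+\ep)e^{-u}\{1-z(y+u)\},
\]
which is positive exactly when $u<\kappa-y$. By (\ref{ex}), the sum is at most $e^{y-\kappa}-z(y)$ if $y<\kappa$, and at most $0$ otherwise.

Second, a point $w>0$ outside the intervals $I$ satisfies $c\le\psi_*(w)\le\psi_0(w)$, so that $\la s\varphi(ws)\ra_c\le0$. Since $[1]_I=2\int_I\la s\varphi(ws)\ra_c\,dw$, we get
\[
\sum_I[\beta x]_I=-\sum_I[1]_I\le-[1]_{(0,\infty)}=z(y).
\]
Together these bounds give
\begin{equation}\label{low}
2e^{\theta^2/2}\Gamma_\theta(c)\ge-(1-\zeta)\,p(y),\qquad y>0 .
\end{equation}

\emph{Step II: levels $c>d_0$.} Let $w=w_c$, $v=-y>0$ and $t=z(u-v)$. By (\ref{con}) and (\ref{ex}), $-[1]_{(w,\infty)}=e^{-u}t$. Both $-L'(\ln s+c)$ and $E_0(e^{-\theta X}\mid X>ws)$ decrease in $s$. Chebyshev's association inequality for the law of $S$ given $W>w$, followed by Jensen's inequality, gives
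\[
-[e^{-\theta x}]_{(w,\infty)}\ge e^{-u}t\,E_0(e^{-\theta X}\mid W>w)\ge e^{-u}t\,e^{-\zeta\rho}\ge(1-\zeta)\,e^{-u}t\,\rho e^{1-\rho}.
\]
The last step is $e^x\ge ex$ with $x=(1-\zeta)\rho$.

By Lemma \ref{top}, $0<t\le1$. Since $z'\ge1$ on $[0,\kappa]$, it follows that $u\le v+t$. Hence $1\le\rho\le\bar\rho:=\sqrt2+v+t$ and $t\bar\rho\ge1/2$. The function $\rho e^{1-\rho}$ decreases on $[1,\infty)$, so
\[
e^{-u}t\rho e^{1-\rho}\ge e^{1-\sqrt2-2v}\;t\bar\rho\,e^{-2t}.
\]

Let $t_0=1-1/\sqrt2$, so that $t_0(\sqrt2+t_0)=1/2$. We claim that $t\bar\rho e^{-2t}\ge\frac12e^{-2t_0}=0.278\ldots$. For $t\le t_0$ this follows from $t\bar\rho\ge1/2$. For $t_0\le t\le1$, use the lower bound $t(\sqrt2+t)e^{-2t}$. This function is log-concave, equals $\frac12e^{-2t_0}$ at $t_0$, and equals $0.326\ldots$ at $1$. The claim follows, and hence
\begin{equation}\label{high}
2e^{\theta^2/2}\Gamma_\theta(c)\ge\tfrac12(1-\zeta)\,e^{-1+2y},\qquad y<0 .
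\end{equation}

\emph{Step III: integration.} The weight $e^{bc}$ is proportional to $e^{-by/\nu}$. By Lemma \ref{level}, (\ref{low}) and (\ref{high}), the difference $R_0-R(\theta,\delta_*)$ is at least a positive multiple of
\[
\frac1{2e}\int_{-\infty}^0e^{(2-b/\nu)y}\,dy-\int_0^\kappa e^{-by/\nu}p(y)\,dy .
\]
If $b\ge0$, Lemma \ref{int} bounds this below by
\[
\frac1{4e}-\Big(\frac9{16}-e^{-3/4}\Big)=0.09196\ldots-0.09013\ldots>0 .
\]
If $-m/80\le b<0$, then $-b/\nu\le1/79$. The first term is then at least $\{2e(2+1/79)\}^{-1}>0.0913$, and the second is at most $e^{1/79}(9/16-e^{-3/4})<0.0913$. \eop

\begin{remark}
The improvement is strict even at $\mu_1=\mu_2$. There both $\delta_U$ and the Brewster--Zidek estimator have risk exactly $R_0$.
\end{remark}

\subsection{Admissibility}

\begin{theorem}\label{adm}
Under the conditions of Theorem \ref{minimax}, $\delta_*$ is admissible among all estimators in the model (\ref{model}). In the two-sample problem with $\mu_1\le\mu_2$, it is admissible among all translation invariant estimators. The competing estimators may be randomized and need not be scale equivariant.
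\end{theorem}
\pf See the appendix. \medskip

\begin{remark}
Translation invariance cannot be dropped in the second statement. As always, Stein's truncation \cite{St} applied to $X_1+X_2$ gives a further improvement, which depends on an arbitrary origin for the data. For one normal sample with a nonnegative mean there is no such statistic, and $\delta_*$ is admissible without qualification.
\end{remark}

\subsection{The role of the loss function}

Without the order restriction, the single prior $M(|\theta|)\,d\theta\,d\sigma/\sigma$ improves on $\delta_0$ for every $m$ and every loss of type (C1) or (C2); see \cite{BZ,K94}. In our notation, its level sets satisfy $[1]_I=0$ and hence $[\cosh\theta x]_I\ge0$. Under the restriction no prior of this form does so. Some condition on the loss in Theorem \ref{minimax} is therefore unavoidable.

\begin{theorem}\label{nogo}
Let $\Pi$ be a nonzero measure on $[0,\infty)$ such that $\Pi(d\theta)\,d\sigma/\sigma$ has proper posteriors. Then for some $n\ge2$ and some loss of type (C2), the generalized Bayes estimator is not minimax.
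\end{theorem}
\pf Use the loss $L_{0,2-m}$. Then $\nu=2$ for every $m$, so $d_0$, $d_1$ and the Bayes function $\psi$ do not depend on $m$. If $\Pi$ is concentrated at $0$, then $\psi=\psi_0$, and the risk is unbounded for $m=2$.

Otherwise put $\Lambda(x)=\int e^{x\theta-\theta^2/2}\,\Pi(d\theta)$ and $\omega=w/\sqrt{1+w^2}$. Then
\[
\psi(w)=\tfrac12\ln(1+w^2)-\frac{E[\Lambda(\omega\chi_3)\ln\chi_3]}{E\Lambda(\omega\chi_3)} .
\]
Both expectations are power series in $\omega$, convergent for $|\omega|<1$ because the posteriors are proper. Thus $\psi(0)=d_1$ and $\psi'(0)=-\mathrm{Cov}(\chi_3,\ln\chi_3)\Lambda'(0)/\Lambda(0)<0$. Hence $\inf\psi<d_1$.

By (\ref{red}), $\Gamma_0(c)$ is a positive multiple of $e^{-(m-2)(c-d_1)}\gamma(c)$, where $\gamma$ is the function $\Gamma_0$ for $m=2$. For $c<d_0$,
\[
\gamma(c)=E_0[\{c-\psi_0(W)\}1\{\psi(W)<c\}].
\]
Since $\psi_0\ge d_1$, we have $\gamma\le0$ on $(-\infty,d_1)$ and $\gamma<0$ on $(\inf\psi,d_1)$. The positive part of $\gamma$ is integrable, by the proof of Lemma \ref{level}. Therefore $\int e^{-(m-2)(c-d_1)}\gamma(c)\,dc<0$ for large $m$. \eop

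The inequality $\inf\psi<d_1$ also shows why the earlier methods do not reach Theorem \ref{minimax}. The improvements on $\delta_0$ that they produce all satisfy $\psi\ge d_1$.

\section{Estimation for several populations}\label{s4}

Consider $k$ normal populations with a common variance and $n$ observations each, so that $m=k(n-1)$. Suppose that the vector of means lies in a closed convex cone $C\ne\mathbb R^k$ with nonempty interior. Every order restriction is of this kind.

Let $X$ now be $\sqrt n$ times the vector of sample means, and let $W=X/S$. Let $\delta_C$ be the generalized Bayes estimator for the loss $t^2$ and the prior $1_C(\mu)\,d\mu\,d\sigma/\sigma$. With $Z\sim N_k(0,I)$, put
\[
N(x)=P(x+Z\in C),\qquad\ell=\ln N,\qquad D=E\big[(\Delta\ell(Z))^2-\|\nabla^2\ell(Z)\|^2\big],
\]
where $\|\cdot\|$ is the Frobenius norm.

\begin{theorem}\label{cone}
If $C$ is a half-space, then $\delta_C$ dominates $\delta_0$ for every $n\ge2$. Otherwise
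\[
\liminf_{n\to\infty}\,4m^2\{R(0,\delta_C)-R_0\}\ge D>0,
\]
so $\delta_C$ fails to be minimax for all large $n$. This applies in particular to $\mu_1\le\dots\le\mu_k$ whenever $k\ge3$.
\end{theorem}
\pf The first statement is Theorem \ref{unif}. For the second, $N(x/\sigma)=P(x+\sigma Z\in C)$ because $C$ is a cone. The heat equation therefore gives $\Delta N=-x\cdot\nabla N$. With $B=x\cdot\nabla\ell$ and $Q=|\nabla\ell|^2$, this reads
\begin{equation}\label{pde}
\Delta\ell+Q+B=0 .
\end{equation}
The derivatives of $\ell$ are polynomials in the moments of $Z$ given $x+Z\in C$. They have polynomial growth, since $N(x)$ is at least a constant times $e^{-|x|^2}$.

\emph{Step I: the limit.} We have $\delta_C=\delta_0-g_m(W)$, where
\[
g_m(w)=\mathrm{Cov}\{\ln\chi_m,N(w\chi_m)\}/EN(w\chi_m).
\]
Let $U=\frac12\ln(1+|W|^2)$. At $\mu=0$, $\ln S+U$ is independent of $W$, so
\[
R(0,\delta_C)-R_0=E\{g_m(W)+U-EU\}^2-\mathrm{Var}\,U .
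\]
The beta law of $e^{-2U}$ gives $2mEU\to k$ and $4m^2\,\mathrm{Var}\,U\to2k$. The variable $\sqrt{2m}\ln(\chi_m/\sqrt m)$ converges to $N(0,1)$ together with its second moment. The function $t\mapsto N(xe^t)$ has the bounded continuous derivative $-(\Delta N)(xe^t)$. Hence $2m\,g_m(x/\sqrt m)\to B(x)$.

The density of $\sqrt m\,W$ converges pointwise to that of $Z$. Evaluating all functions at $Z$, Fatou's lemma bounds the lower limit in the theorem below by
\[
E(B+|Z|^2-k)^2-2k=EB^2+2E\Delta B .
\]
Here we used the Gaussian identities $E[(|Z|^2-k)F]=E[Z\cdot\nabla F]=E\Delta F$.

\emph{Step II: this bound equals $D$.} Gaussian integration by parts gives
\[
EB^2=E[B\Delta\ell]+EQ+\tfrac12E\Delta Q,\qquad E(B-\Delta\ell)^2=EQ+E\|\nabla^2\ell\|^2 .
\]
The second identity is the integrated Bochner formula. Eliminating $E[B\Delta\ell]$ yields $EB^2=D+E(Q+\Delta Q)$. Moreover $EB=E\Delta\ell$ and $E\Delta B=2E\Delta\ell+E\Delta^2\ell$. So (\ref{pde}) gives $E(Q+\Delta Q)=-2E\Delta B$, as required.

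\emph{Step III: $D>0$.} The function $N$ is a convolution of log-concave functions and so is log-concave \cite{Pre}. The eigenvalues $\lambda_i$ of $-\nabla^2\ell$ are thus nonnegative, and $D=E\sum_{i\ne j}\lambda_i\lambda_j$. It suffices to find one point where two of them are positive.

Since $C$ is not a half-space, its polar cone contains a two-dimensional closed disc $A$, with centre $x_0$ say. For $x$ in the polar cone,
\[
\ell(x)+\tfrac12|x|^2=\ln E[e^{x\cdot Z}1_C(Z)]=O(\ln(2+|x|)).
\]
Indeed the expectation is at most $1$, and restricting it to $|Z|\le1/(1+|x|)$ gives the lower bound. For large $t$, the maximum of $\ell(x)+\frac12|x|^2-\frac14|x-tx_0|^2$ over $tA$ is therefore attained in the relative interior. At that point $-\nabla^2\ell\ge\frac12I$ on the plane of the disc. \eop

A comparable failure at the vertex of an orthant, for sums of restricted location parameters, was found by Kubokawa and Strawderman \cite{KS}.

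\section{Confidence interval estimation}\label{s5}

The intervals studied in \cite{MP} do not use the order. Return to the model (\ref{model}) and let $\ln S+d_0\pm l$ be the shortest affine equivariant interval for $\tau$ with coverage $1-\alpha$. Let $J_U$ be the interval of the same length that has the highest posterior probability under the uniform prior of Section \ref{s2}.

\begin{theorem}
The coverage probability of $J_U$ equals $1-\alpha$ if $\mu_1=\mu_2$ and exceeds $1-\alpha$ if $\mu_1<\mu_2$.
\end{theorem}
\pf Take $L(t)=1\{|t|>l\}$, and replace $L'(t)\,dt$ by the measure with mass $1$ at $l$ and mass $-1$ at $-l$. Then $\la h\ra_c=p_h(l-c)-p_h(-l-c)$, where $p_h(t)$ is $h(e^t)$ times the density of $\ln S$. Lemmas \ref{level} and \ref{sign} hold with the same proofs.

For $h(s)=\Phi(ws)$ and $s=e^t$,
\[
s^{-1}(\ln p_h)'(t)=m/s-s+w\varphi(ws)/\Phi(ws).
\]
This is strictly decreasing in $s$, because $\Phi$ is log-concave. So $p_h$ is strictly unimodal, and $\la h\ra_c$ has a single zero, where it passes from negative to positive. The proof of Theorem \ref{unif} now applies without change. \eop

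\section{Concluding remarks}

For two normal populations with ordered means, formula (\ref{closed}) gives a minimax estimator of the entropy that no translation invariant estimator can improve. The same formula gives such estimators of the variance under Stein's loss and quadratic loss. The uniform prior improves on the BAEE under every convex loss, but this does not extend to cones other than half-spaces.

Several questions are not settled here. For a general convex loss we proved that $\delta_*$ improves on $\delta_0$ only when $\theta\ge\sqrt{\pi/2}$. Linex losses with a negative parameter $-a$ are fully covered only when $m\ge80a$. We do not claim that $\delta_*$ dominates the improved estimators of \cite{MP}. An explicit admissible minimax estimator for three or more ordered means remains to be found.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

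For $x\ge0$ let $\eta(x)=M(x)/\beta$, and let $T$ be a standard Cauchy variable. Craig's formula \cite{Cr} for the normal tail, together with (\ref{K}), gives
\begin{equation}\label{eta}
\eta(x)=Ee^{-x^2T^2/2},\qquad-2K(-x)=e^{-x^2/2}\{1-\eta(x)\}.
\end{equation}
We also use Sampford's result \cite{Sa} that the normal hazard rate $H=1/M$ is convex and satisfies $0<H'=H(H-x)<1$.

\medskip\noindent\textbf{Proof of Lemma \ref{shape}.}
Each comparison follows from Lemma \ref{sign}(i) once the ratio of the two weights is shown to be monotone.

(i) The function $K$ is strictly increasing on $(0,\infty)$. The ratio
\[
\frac{K(x)}{x\varphi(x)}=\sqrt{2\pi}\int_0^\infty e^{x\theta}\{1-\Phi(\theta)\}\,d\theta
\]
is increasing on $\mathbb R$.

(ii) By (\ref{eta}), $t\mapsto1-\eta(e^t)$ is the distribution function of $\ln\chi_2-\ln|T|$, with independent terms. Both terms have log-concave densities, so this function is log-concave. Hence $\ln|K(-e^t)|$ is strictly concave, and $K(-w_2s)/K(-w_1s)$ is strictly decreasing in $s$ for $0<w_1<w_2$. Unboundedness follows from (i).

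(iii) We show that $K(2x)/|K(-x)|$ is increasing. The numerator and denominator vanish at $0$. On $(0,1/\beta)$ the ratio of their derivatives is $2e^{-3x^2/2}(1+2\beta x)/(1-\beta x)$. This is increasing, because $\beta/(1-\beta x)\ge4\beta^2x>3x$. On $[1/\beta,\infty)$ the numerator increases and the denominator decreases. \eop

\noindent\textbf{Proof of Lemma \ref{top}.}
Let $\omega=w/\sqrt{1+w^2}$ and
\[
G_j=E\eta(\omega\chi_j)=E(1+\omega^2T^2)^{-j/2}.
\]
As a function of $j\ge0$ this is log-convex, with $G_0=1$. Rescaling gives $P_0(|W|>w)=e^{-u}G_\nu$ and $\beta E_0[|X|\,1\{|W|>w\}]=e^{-u}$. Hence $\rho=1/G_\nu\ge1$.

Let $x_0=\sqrt{2u}$. The variable $|X|$ has the same integral over $\{|X|>x_0\}$ as over $\{|W|>w\}$. Taking expectations in
\[
(|X|-x_0)\big(1\{|X|>x_0\}-1\{|W|>w\}\big)\ge0
\]
gives $P_0(|W|>w)\ge P_0(|X|>x_0)$. Thus $\rho\le\beta H(x_0)$.

It remains to bound $f(x)=\beta H(x)-x^2/2$ on $[0,\infty)$. We have $H''=H'(H-x)+H(H'-1)<H-x$, and $H-x$ decreases from $1/\beta$. So $f$ is concave. From $H(1)=1.52513\ldots$ we get $f(1)<1.412$, $0<f'(1)<0.004$, and $f''<-1/3$ on $[1,\infty)$. Therefore $f\le f(1)+\frac32f'(1)^2<\sqrt2$. This proves $\rho\le\sqrt2+u$.

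For the bounds on $z$ we may assume $a>0$, by continuity. Put $A=e^{\ep(y+u)}$, so that $z(y+u)=(1+\ep)(1-1/A)/\ep$. By (\ref{closed}) and (\ref{eta}),
\[
A=\frac{1-G_{\nu+a}}{1-G_\nu}.
\]
The function $1-G_j$ is concave and vanishes at $j=0$. Hence $A\le1+\ep$, which is $z(y+u)\le1$.

The function $\{1-\eta(x)\}/\{x\eta(x)\}=\beta\{H(x)-H(0)\}/x$ is increasing, because $H$ is convex. Write $\eta$ for $\eta(\omega S)$. Chebyshev's association inequality with weight $S\eta$ gives
\[
E[S^a(1-\eta)]\,E[S\eta]\ge E[S^{a+1}\eta]\,E[1-\eta].
\]
It follows that
\[
A\ge\frac{E\chi_{\nu+a}}{E\chi_\nu}\,\frac{G_{\nu+a+1}}{G_{\nu+1}}\ge\sqrt{1+\ep}\;\frac{G_{\nu+a}}{G_\nu}.
\]
The second step uses the log-convexity of $G_j$ and the fact that $E\chi_j/\sqrt j$ increases, a consequence of the concavity of the digamma function. Hence
\[
1-\frac1A=G_\nu-\frac{G_{\nu+a}}A\ge G_\nu\Big(1-\frac1{\sqrt{1+\ep}}\Big),
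\]
and so $z(y+u)\ge G_\nu\sqrt{1+\ep}/(1+\sqrt{1+\ep})\ge1/(2\rho)$. \eop

\noindent\textbf{Proof of Lemma \ref{int}.}
The substitution $t=1-z(y)$ gives
\[
\int_0^\kappa p(y)\,dy=\int_0^1\frac{\min\{1-t,\,(1+\ep t)^{-1/\ep}-1+t\}}{1+\ep t}\,dt .
\]
For $s=\ep t$ and $0\le t\le1$,
\[
t\Big\{1-\frac{\ln(1+s)}s\Big\}\le\frac{ts}{2+s}\le t\ln(1+s/2)\le\ln(1+ts/2).
\]
Equivalently, $(1+\ep t)^{-1/\ep}\le e^{-t}(1+\ep t^2/2)$. Define
\[
(p_0,p_1)=\begin{cases}(e^{-t}-1+t,\ te^{-t}/2),&0\le t\le3/4,\\(1-t,\ 0),&3/4<t\le1.\end{cases}
\]
The integrand is then at most
\[
p_0+\frac{\ep t}{1+\ep t}(p_1-p_0).
\]
On $(0,3/4]$ the ratio $p_0/p_1=2(1-e^t+te^t)/t$ increases from $0$, as its power series shows. So $p_1-p_0$ changes sign once on $(0,1)$, from positive to negative. Also
\[
\int_0^1p_1=\tfrac12-\tfrac78e^{-3/4}=0.0866\ldots<\int_0^1p_0=\tfrac9{16}-e^{-3/4}.
\]
The factor $\ep t/(1+\ep t)$ is nonnegative and increasing, so the second term of the bound has a nonpositive integral. \eop

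\noindent\textbf{Proof of Theorem \ref{adm}.}
We use Blyth's method \cite{Bl}. Let $E^*$ denote posterior expectation under (\ref{prior}) given $(x,s)$, and let $w=x/s$. The constants $C$ below depend only on $m,a,b$.

\emph{Step I: uniform bounds for the posterior.} If $w\le1$, put $r=\sqrt{x^2+s^2}$, $V=r/\sigma$ and $Y=\theta$. The posterior density of $(V,Y)$ is proportional to
\[
V^m\exp\{-(V^2-2\omega VY+Y^2)/2\}\,M(Y),\qquad V,Y>0,
\]
where $\omega=x/r$ lies in the compact interval $[-1,1/\sqrt2]$.

If $w>1$, put $r=s$, $V=r/\sigma$ and $Y=wV-\theta$. The density is proportional to
\[
V^{m-1}e^{-V^2/2}\varphi(Y)\,wV\,M(\theta)\,1\{\theta>0\}.
\]
Its integral is a constant times $K_m(w)\ge K_m(1)$. Also $wVM(\theta)\le1+\beta|Y|$, because $\theta M(\theta)\le1$.

In both cases the normalized density is at most
\begin{equation}\label{dom}
CV^{m-1}e^{-(V^2+Y^2)/8}.
\end{equation}
The error $t=\delta_*-\tau$ satisfies $|t-\ln V|\le C$. For $w\le1$ this follows from continuity in $\omega$, and for $w>1$ from $\psi_*(\infty)=d_0$.

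Define $\upsilon=\ln(1+\theta)$ and $\xi=\tau+\upsilon$. Their counterparts in the data are $\hat\upsilon=\ln(1+w)\,1\{w>1\}$ and $\hat\xi=\ln r+\hat\upsilon$. Then
\[
e^{\xi-\hat\xi}=\frac{1+Y}V\quad(w\le1),\qquad e^{\xi-\hat\xi}=\frac{1+wV-Y}{(1+w)V}=\frac{1+\theta}{\theta+Y+V}\quad(w>1).
\]
With $B=\ln(2+|Y|)+|\ln V|$, these formulas give $|\xi-\hat\xi|\le B$ and $|\upsilon-\hat\upsilon|\le2B$. They also show that $\xi-\hat\xi\to0$ as $w\to\infty$ with $(V,Y)$ fixed.

\emph{Step II: approximating priors.} For small $\ep_1,\ep_2>0$ let
\[
g=e^{-\ep_1|\xi|-\ep_2\upsilon},\qquad\hat g=e^{-\ep_1|\hat\xi|-\ep_2\hat\upsilon}.
\]
The prior (\ref{prior}) multiplied by $g$ is finite, since $(1+\theta)M(\theta)$ is bounded. If $\ep_1+2\ep_2\le1/10$, then
\[
|\ln(g/\hat g)|\le B/10,\qquad|g/\hat g-1|\le(\ep_1|\xi-\hat\xi|+2\ep_2B)\,e^{B/10}.
\]
Put $P=E^*[ge^{bt}]$ and $Q=E^*[gL'(t)]$. Since $E^*L'(t)=0$, we have $Q=E^*[(g-\hat g)L'(t)]$. Jensen's inequality and dominated convergence, with (\ref{dom}) and $m+b>1/10$, give
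\begin{equation}\label{PQ}
P\ge\hat g/C,\qquad|Q|\le\hat g\,\{\ep_1f(w)+C\ep_2\}.
\end{equation}
Here $f$ is bounded, does not depend on $\ep_1,\ep_2$, and tends to $0$ as $w\to\infty$.

The marginal measure of the data under (\ref{prior}) is $w^{-1}K_m(w)\,dw\,d\hat\xi$. The factor $K_m(w)/w$ is integrable on $(-\infty,1]$ and at most $1/w$ on $(1,\infty)$. Integrating against this measure, we find that, as $\ep_2\to0$,
\[
\int\frac{Q^2}P\le\frac C{\ep_1}\big\{\ep_1^2\,o(1/\ep_2)+\ep_2^2\,O(1/\ep_2)\big\}=o(1)\frac{\ep_1}{\ep_2}+O(1)\frac{\ep_2}{\ep_1}.
\]
Let $\ep_1,\ep_2\to0$ along a sequence for which $\ep_1/\ep_2\to\infty$ slowly enough that this bound tends to $0$.

\emph{Step III: conclusion.} The loss satisfies $L'(t+\gamma)=e^{bt}L'(\gamma)+e^{(a+b)\gamma}L'(t)$. Hence
\[
F(\gamma):=E^*[g\{L(t+\gamma)-L(t)\}]=PL(\gamma)+Q\int_0^\gamma e^{(a+b)v}\,dv .
\]
Its derivative is $e^{(a+b)\gamma}\{P(1-e^{-a\gamma})/a+Q\}$. By (\ref{PQ}), $Q/P$ is uniformly small along our sequence. So the minimum of $F$ is attained at a point of order $Q/P$, and $F\ge-CQ^2/P$.

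Suppose that $\delta_*+\gamma$ has risk nowhere larger than that of $\delta_*$. Here $\gamma$ may depend on $(X,S)$ and on further variables whose conditional law is free of the parameters. This covers randomized estimators and all translation invariant estimators. Both risks are bounded, by Theorem \ref{minimax}. Integrating their difference against the finite prior gives $\int F(\gamma)\le0$.

The nonnegative functions $F(\gamma)+CQ^2/P$ therefore have integrals tending to $0$. Their pointwise limit is $E^*[e^{bt}]\,L(\gamma)$. By Fatou's lemma, $\gamma=0$ almost everywhere. \eop

\end{document}
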